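# Approximation Algorithms for MAX CUT and MAX BISECTION on Logarithmically Many Graphs at Once

Claude

*Autonomous unpublished manuscript*

### Abstract

Given $k$ weighted graphs on the same $n$ vertices, and targets that some single cut attains in all of them, we find a cut that reaches a fraction $0.878-\varepsilon$ of every target. The algorithm is randomised, and for fixed $\varepsilon$ its running time is $2^{O(k)}$ times a polynomial. It is thus polynomial for $k=O(\log n)$, the largest range in which any positive ratio is possible under the randomised Exponential Time Hypothesis. In the same time we obtain $0.8736-\varepsilon$ for bisections, $0.9401-\varepsilon$ for MAX 2-SAT, and a constant ratio for every constraint satisfaction problem of fixed arity and domain. The three numerical ratios rest on published computer-assisted inequalities for a single constraint. The main new tool is a local lemma for Gaussian rounding.

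## 1 Introduction

Frieze and Jerrum [11] carried the semidefinite method of Goemans and Williamson [13] over to MAX BISECTION by making one random cut serve two graphs. One is the input graph. The other is the complete graph, whose cut measures balance. They normalise the two weights, add them, and wait for a hyperplane that makes the sum large. We ask how many graphs one cut can be made to serve.

Let $V$ be a set of $n$ variables, each taking one of $q$ values. A *constraint* $e$ is a predicate on at most $d$ variables, with a weight $w_e\ge0$. Here $q,d\ge2$ are fixed. An *objective* is a list of constraints, and its value is the total weight of those satisfied. Given objectives $f_1,\dots,f_k$ and positive targets $t_1,\dots,t_k$, the problem is

$$\text{SIM:}\qquad\text{find } x \text{ such that } f_j(x)\ge t_j,\quad 1\le j\le k.$$

An algorithm has *ratio* $\alpha$ if, whenever SIM has a solution $x^*$, it finds with probability at least $\frac12$ an $x$ with $f_j(x)\ge\alpha t_j$ for all $j$. Binary search then gives essentially the same ratio for maximising $\min_j f_j$. In SIMULTANEOUS MAX CUT each $f_j$ is the cut function of a weighted graph. In the timetabling example of [11], the participants would fall into $k$ cohorts, and one timetable would have to suit every cohort.

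The usual relaxation is inadequate already for $k=3$. Split the graph $K_{2,2,2}$, which closes [11], into its three complete bipartite pieces. Vectors at $120^\circ$ give each piece the relaxed value $\frac34$. But the three pairwise products of the class means of a $\pm1$ assignment cannot all be negative, so every cut gets at most $\frac12$ of some piece.

Bhangale, Kopparty and Sachdeva [8] began the systematic study of SIM. They obtained constant ratios in polynomial time, including $\frac12-\varepsilon$ for cuts. Their range of $k$ is roughly $(\log n)^{1/4}$ in general and $(\log n)^{1/3}$ in special cases. They also showed that the Exponential Time Hypothesis (ETH) excludes every positive ratio once $k=\omega(\log n)$. Bhangale, Khot, Kopparty, Sachdeva and Thiruvenkatachari [7] reached $0.878$ for the max-min cut problem with *constant* $k$, using the Lasserre hierarchy in the manner of Raghavendra and Tan [20].

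We close the gap in $k$, and keep the semidefinite ratio throughout the range. Write $N$ for the input length, and fix $0<\varepsilon\le1$. Implied constants may depend on $\varepsilon$, $q$ and $d$.

**Theorem 1** *There are randomised algorithms, running in time $2^{O(k)}N^{O(1)}$, with ratio*

(i) *$0.878-\varepsilon$ for SIMULTANEOUS MAX CUT;*

(ii) *$0.9401-\varepsilon$ for SIMULTANEOUS MAX 2-SAT.*

Under randomised ETH the factor $2^{O(k)}$ cannot be replaced by $2^{o(k)}$. There is also little room in the ratios. Under the Unique Games Conjecture the limits for a single objective are $0.8785\ldots$ [17] and $0.9401\ldots$ [2, 9], and the former is not attainable for many graphs [6].

In SIMULTANEOUS MAX BISECTION, $n$ is even, and both $x^*$ and the output must have two sides of exactly equal size.

**Theorem 2** *SIMULTANEOUS MAX BISECTION has a randomised algorithm with ratio $0.8736-\varepsilon$ and running time $2^{O(k)}N^{O(1)}$.*

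The method also covers larger domains. In particular, the conclusion of [11] that a random $q$-partition can be beaten holds for logarithmically many graphs.

**Theorem 3** *There are randomised algorithms, running in time $2^{O(k)}N^{O(1)}$, with ratio*

(i) *$1-q^{-1}+c/(q^2\ln q)$ for SIMULTANEOUS MAX $q$-CUT, where $c>0$ is an absolute constant;*

(ii) *$q^{1-d}-\varepsilon$ for SIM with arbitrary predicates.*

The difficulty is as follows. A running time of $2^{O(k)}$ lets us guess a constant number of bits about $x^*$ per objective. This suffices to make each objective fail with small constant probability under Gaussian rounding, but it does not suffice for a union bound over $k$ objectives. Concentration followed by a union bound, as used for side constraints in [1], therefore loses a factor $\log k$ in the exponent. The Lovász Local Lemma does not apply directly either, since all objectives depend on the same Gaussian vector. Theorem 4 below is a local lemma in which a bound on one eigenvalue replaces sparsity of the dependency graph.

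## 2 SIMULTANEOUS MAX CUT

Scale the weights so that every target is 1. We state three tools, describe the algorithm, and prove the tools at the end of the section. The tools are valid for all $q$ and $d$.

A *Gaussian rounding* consists of a unit vector $v_u$ and a map $\varphi_u$ for each variable $u$, where $\varphi_u$ sends real numbers to distributions on the values of $u$. It defines a random assignment $\hat x$: take a standard Gaussian vector $g$, and draw the $\hat x_u$ independently from $\varphi_u(v_u\cdot g)$. Call the rounding *$B$-smooth* if the total variation distance between $\varphi_u(X)$ and $\varphi_u(X')$ is always at most $B|X-X'|$. A function $f$ has *sensitivities* $c(u)$ if changing $x_u$ alone changes $f(x)$ by at most $c(u)$.

**Theorem 4** *Let $0<\varepsilon\le1$ and $B,\Lambda\ge1$, and take a $B$-smooth Gaussian rounding. For $1\le j\le k$, let $f_j$ be a real function with sensitivities $c_j(u)$, where $\sum_u c_j(u)\le\Lambda$. Put $\omega_u=\sum_j c_j(u)$, and suppose*

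$$\Big\|\sum_u\omega_u v_uv_u^T\Big\|\le\eta:=2^{-21}\varepsilon^5(\Lambda B)^{-4}.\tag{1}$$

*Given numbers $m_j\le\mathbf E f_j(\hat x)$, one can find, with probability at least $\frac12$, an assignment $x$ with $f_j(x)\ge m_j-\varepsilon$ for all $j$. The number of operations, counting evaluations of the $f_j$ and samples from the $\varphi_u$, is polynomial in $n$, $k$ and $1/\eta$.*

Here $\|\cdot\|$ is the operator norm. The point is that $\eta$ does not depend on $k$. For orthogonal vectors and linear functions, statements of this kind are known in discrepancy theory [5, 14].

Two lemmas allow us to meet condition (1). The first disposes of influential variables. Fixing such variables is the idea of [8]; here we need to fix only $O(k)$ of them. When some variables have been fixed, call the others *free*, and call a constraint *live* if its truth value is not yet determined.

**Lemma 5** *Let $L\ge1$ and $\tau>0$. There is a polynomial-time procedure that asks for, and fixes, the values of at most $2d^2Lk/\tau$ variables, and returns weights $0\le w'_e\le w_e$ on the live constraints with the following properties.*

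(i) *Each objective is declared either tight or slack. In a tight objective, $w'_e=w_e$ on all live constraints, and these weights sum to at most $dL$. In a slack objective, the weights $w'_e$ sum to exactly $L$.*

(ii) *The live constraints containing any given free variable have total $w'$-weight at most $2\tau$, summed over all objectives.*

The second lemma finds a relaxed solution whose covariance has small norm. It does the job of conditioning in [4, 20], without using a hierarchy.

**Lemma 6** *Let $\mathcal K$ be the compact feasible region of a semidefinite program, consisting of pairs $(\mu,Y)$ with $Y\succeq\mu\mu^T$. Let $D\succeq0$ be diagonal. Suppose that $\mathcal K$ contains $(x^*,x^*x^{*T})$ for an unknown vector $x^*$ with $x^{*T}Dx^*\le\Pi$. For $\eta_0>0$, by solving at most $1+40\Pi/\eta_0$ semidefinite programs of polynomial size, one can find with probability at least $10^{-40\Pi/\eta_0}$ a pair in $\mathcal K$ with*

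$$\|D^{1/2}(Y-\mu\mu^T)D^{1/2}\|\le\eta_0 .$$

We also need some published facts about a single constraint. Let the variables take values $\pm1$. A triple $(\mu_1,\mu_2,\varrho)$ is a *configuration* if the four numbers

$$p(a,b)=\tfrac14(1+a\mu_1+b\mu_2+ab\varrho),\qquad a,b\in\{-1,1\},$$

are non-negative. The *relaxed value* of a predicate is its probability under $p$.

A function $\psi:[-1,1]\to[-1,1]$ defines a *threshold rule*. Given a configuration with $|\mu_i|<1$, take centred jointly Gaussian $G_1,G_2$ with variances $1-\mu_i^2$ and covariance $\varrho-\mu_1\mu_2$. Set $x_i=1$ exactly when $G_i$ exceeds the threshold for which $\mathbf Ex_i=\psi(\mu_i)$. The rule has ratio $\alpha$ for a predicate if, in every configuration, it satisfies the predicate with probability at least $\alpha$ times the relaxed value. The following ratios have been established with computer assistance.

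- **(R1)** The rule $\psi(\mu)=0.79\mu+0.07\mu^3+0.14\mu^7$ has ratio $0.878$ for $x_1\ne x_2$ [7].
- **(R2)** The rule $\psi(\mu)=c\mu$, for a suitable $c\approx0.9402$, has ratio $0.9401$ for clauses of two literals [18, 2, 9].
- **(R3)** The rule $\psi(\mu)=c\mu$, for a suitable $c\approx0.8645$, has ratio $0.8736$ for $x_1\neq x_2$ [3, Section 4].

Fixing one variable may reduce a constraint to a single literal. Each rule above is odd and satisfies $c\mu\le\psi(\mu)\le\mu$ on $[0,1]$, with $c=0.79$ in (R1). Hence $1+\psi(\mu)\ge\frac{1+c}2(1+\mu)$ on $[-1,1]$, and the quoted ratios hold for literals too.

Our constants are

$$\gamma=\frac{\varepsilon}{4d},\quad L=\Big(\frac q\gamma\Big)^d,\quad\Lambda=d^2L,\quad B=\gamma^{-1/2},\quad\varepsilon_0=\frac\gamma{10\Lambda},\quad\eta=\frac{\varepsilon_0^5}{2^{21}(\Lambda B)^4},\quad\tau=\frac\eta6 .$$

For Theorem 1 we take $q=d=2$, and let $\psi$ and $\alpha$ be as in (R1) or (R2).

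After Lemma 5 has been applied, let $U$ be the set of free variables. Define $f'_j$, a function of these variables, by replacing $w_e$ with $w'_e$ on the live constraints of $f_j$. Then $f'_j\le f_j$, with equality for tight objectives. As the sensitivity $c_j(u)$ of $f'_j$, take the $w'$-weight of its live constraints containing $u$. Lemma 5 gives

$$\sum_u c_j(u)\le\Lambda,\qquad\omega_u\le2\tau.\tag{2}$$

Let $D=\operatorname{diag}(\omega_u)$. The relaxation, with $\mu\in\mathbb R^U$ and $Y\in\mathbb R^{U\times U}$, is

$$\begin{array}{ll}\mathrm{SDP_S}:&Y\succeq\mu\mu^T,\qquad Y_{uu}=1\quad\forall u,\\&(\mu_u,\mu_{u'},Y_{uu'})\text{ is a configuration}\quad\forall u\ne u',\\&\text{each tight objective has relaxed value at least }1-\gamma.\end{array}$$

The margin $\gamma$ provides interior points for the solver. As usual, we suppress the finite precision of the solver and of the Gaussian samples.

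**SIM-CUT**

**Step 1.** Run the procedure of Lemma 5, answering each question with a uniformly random value.

**Step 2.** Apply Lemma 6 to $\mathrm{SDP_S}$, with $\Pi=\sum_u\omega_u$ and $\eta_0=\gamma\eta/4$, to obtain $(\mu,Y)$.

**Step 3.** Put $\delta=1-(1-\gamma)^2$. Choose vectors $y_u$ with Gram matrix $(1-\gamma)^2(Y-\mu\mu^T)+\frac\delta2I$, and let $v_u=y_u/|y_u|$. Define $\varphi_u(X)$ by the following experiment.

- (a) Form $G_u=|y_u|X+\sqrt{\delta/2}\,\zeta_u$, where $\zeta_u$ is a fresh standard Gaussian. Take the value $1$ if $G_u$ exceeds a threshold, and $-1$ otherwise. The threshold is chosen to give mean $\psi((1-\gamma)\mu_u)$ when $X$ is standard Gaussian.
- (b) With probability $\gamma$, replace this value by a uniformly random one.

**Step 4.** Apply Theorem 4 to the $f'_j$, with accuracy $\varepsilon_0$ and $m_j=\alpha-5\gamma$.

A trial in which some step fails is abandoned.

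**Proof of Theorem 1** With probability $2^{-O(k)}$, all answers in Step 1 agree with $x^*$. In that case the restriction of $x^*$ to $U$ is feasible for $\mathrm{SDP_S}$. Since $\Pi\le\Lambda k$, Step 2 then succeeds with probability $2^{-O(k)}$. Assume that both events occur. We check the hypotheses of Theorem 4.

We have $\delta\ge\gamma$ and $\delta/2\le|y_u|^2\le1$. The probability of the value 1 in (a) has derivative at most $\delta^{-1/2}\le B$ in $X$, so the rounding is $B$-smooth.

The norm in (1) equals the norm of the Gram matrix of the vectors $\sqrt{\omega_u}\,v_u$. It is therefore at most

$$\frac2\delta\Big(\eta_0+\frac\delta2\max_u\omega_u\Big)\le\frac\eta2+\max_u\omega_u\le\eta.\tag{3}$$

The last step needs only $\omega_u\le3\tau$.

It remains to bound the expectations. Because of (b), each live constraint holds with probability at least $(\gamma/q)^d=1/L$. So $\mathbf Ef'_j(\hat x)\ge1$ for a slack objective.

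For a tight objective, observe that $G_u$ and $G_{u'}$ have the variances and covariance belonging to the triple

$$\big((1-\gamma)\mu_u,\ (1-\gamma)\mu_{u'},\ (1-\gamma)^2Y_{uu'}\big).$$

This is the configuration obtained from $(\mu_u,\mu_{u'},Y_{uu'})$ by rerandomising each bit with probability $\gamma$. It retains at least a fraction $(1-\gamma)^2$ of every relaxed value. Part (a) is the threshold rule for this configuration, and (b) costs at most another factor $(1-\gamma)^2$. Hence $\mathbf Ef'_j(\hat x)\ge\alpha(1-\gamma)^5\ge\alpha-5\gamma$.

With probability at least $\frac12$, Step 4 therefore returns $x$ with $f_j(x)\ge f'_j(x)\ge\alpha-6\gamma\geq\alpha-\varepsilon$ for all $j$. Each trial takes polynomial time and its outcome can be checked, so $2^{O(k)}$ trials suffice. $\square$

The dependence on $k$ cannot be improved, for a reason given in [8] which is quickly recalled. Given a 3-SAT formula, create a vertex for each literal and one further vertex $0$. For each variable, take the graph whose only edge joins its two literals. For each clause, take the star joining $0$ to its literals. Let every target be 1. A cut has positive weight in all these graphs exactly when the literals separated from $0$ form a satisfying assignment. One extra isolated vertex lets such a cut be a bisection. For 2-SAT, simply let each objective consist of three unit clauses.

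In each case $k$ is linear in the size of the formula. By the sparsification lemma [16], a positive ratio in time $2^{o(k)}N^{O(1)}$ would contradict randomised ETH. Padding with unused vertices excludes polynomial time for $k=\omega(\log n)$.

We now prove the three tools.

**Proof of Lemma 5** Write $V(e)$ for the current set of free variables of $e$. Give objective $j$ a counter $h_j$, initially $d$. We maintain the following invariant:

> The live constraints of objective $j$ with $|V(e)|>h_j$ have total weight at most $(d-h_j)L$.

Fixing variables cannot violate it. Objective $j$ is tight when $h_j=0$, and its live weight is then at most $dL$. Repeat the following two rules, giving priority to the first.

*Rule 1.* If a free variable lies in live constraints of tight objectives with total weight greater than $\tau$, fix it.

*Rule 2.* Let $J$ be the set of objectives that are not tight. By linear programming, seek weights $0\le w'_e\le w_e$ on their live constraints, with total $L$ in each objective and total at most $\tau$ at each free variable. If these exist, declare the members of $J$ slack and stop; properties (i) and (ii) hold. Otherwise find a non-empty $J'\subseteq J$ and a set $W$ of free variables such that

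$$|W|\le dL|J'|/\tau,\quad\text{and each } j\in J' \text{ has live weight less than } L \text{ on constraints avoiding } W.\tag{4}$$

Fix $W$, and decrease $h_j$ by one for each $j\in J'$.

The invariant survives Rule 2. A live constraint that now has more than $h_j-1$ free variables, where $h_j$ is the old counter, either avoided $W$ or previously had more than $h_j$.

We show how to achieve (4). If some $j\in J$ has live weight less than $L$, take $J'=\{j\}$ and $W=\emptyset$. Otherwise, duality supplies prices $p_u\ge0$ such that

$$\sum_e w'_e\sum_{u\in V(e)}p_u>\tau\sum_up_u$$

for every $0\le w'\le w$ having total $L$ in each objective of $J$. Construct such a $w'$ by filling each objective in increasing order of $p_e=\max_{u\in V(e)}p_u$. For $s\ge0$, let $W_s=\{u:p_u>s\}$. Let $J_s$ consist of the objectives in $J$ whose live weight avoiding $W_s$ is less than $L$. Objectives outside $J_s$ put no $w'$-weight on constraints with $p_e>s$. Thus

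$$\tau\int_0^\infty|W_s|\,ds<d\sum_ew'_ep_e\le dL\int_0^\infty|J_s|\,ds .$$

Some $s$ has $\tau|W_s|<dL|J_s|$, and this gives (4).

Finally we count. The counters decrease at most $dk$ times in all, so Rule 2 fixes at most $d^2Lk/\tau$ variables. For Rule 1, consider $\sum w_e|V(e)|$, taken over the live constraints of tight objectives. It rises by at most $d^2L$ when an objective becomes tight, and never rises otherwise. It falls by more than $\tau$ at each use of the rule. So Rule 1 also fixes at most $d^2Lk/\tau$ variables. $\square$

**Proof of Lemma 6** Either the covariance can be made small, or a dual solution points towards $x^*$. A similar alternative is used in robust mean estimation [10].

Maintain a guess $y$ for $D^{1/2}x^*$, initially $0$, and write $z=D^{1/2}x^*-y$. The matrix

$$M_y(\mu,Y)=D^{1/2}(Y-\mu\mu^T)D^{1/2}+(D^{1/2}\mu-y)(D^{1/2}\mu-y)^T$$

is affine in $(\mu,Y)$, because the quadratic terms cancel. By the minimax theorem,

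$$\min_{\mathcal K}\|M_y\|=\max_{Z\succeq0,\ \operatorname{tr}Z=1}\ \min_{\mathcal K}\operatorname{tr}(ZM_y).$$

Solve both sides to within $\eta_0/4$. If we obtain a pair with $\|M_y\|\le\eta_0$, we are done, since both summands of $M_y$ are positive semidefinite. Otherwise we obtain $Z$ with $\operatorname{tr}(ZM_y)\ge\eta_0/2$ throughout $\mathcal K$. At $(x^*,x^*x^{*T})$ this reads $z^TZz\ge\eta_0/2$.

In that case, sample a centred Gaussian vector $h$ with covariance $Z$. With probability at least $0.15$ we have $h\cdot z\ge\sqrt{\eta_0/2}$. By Markov's inequality, $|h|^2>20$ has probability at most $0.05$. So with probability at least $\frac1{10}$, adding $\frac1{20}\sqrt{\eta_0/2}\,h$ to $y$ decreases $|z|^2$ by at least

$$\frac{\eta_0}2\Big(\frac2{20}-\frac{20}{400}\Big)=\frac{\eta_0}{40}.$$

Make this change and repeat. Initially $|z|^2\le\Pi$, so the procedure must stop within $40\Pi/\eta_0$ updates if all of them are successful. $\square$

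**Proof of Theorem 4** Dividing the $f_j$, the $m_j$ and $\varepsilon$ by $\Lambda$, we may assume $\Lambda=1$. Variables with $\omega_u=0$ are irrelevant, and we discard them. Put

$$\sigma=\Big(\frac\varepsilon{8B}\Big)^2,\qquad\kappa_u=\frac{\sigma\omega_u}{2\eta}.$$

Condition (1) implies $\omega_u\le\eta$, so $0<\kappa_u<1$.

We resample on failure, as Moser and Tardos [19] do. A change in the Gaussian vector would ordinarily affect every objective. We therefore keep that vector hidden, and let each variable retain its old value until a counter calls for a new one. Each variable has an *age* $A_u$ and a *use count* $b_u$, and each objective has a *drift* $\Delta_j$. All start at zero.

To *read* a variable $u$ is to do the following.

- Let $X=v_u\cdot g$, and draw $x_u$ from $\varphi_u(X)$.
- With a fresh standard Gaussian $\xi$, add $\big(\sqrt{\kappa_u(2-\kappa_u)}\,\xi-\kappa_uX\big)v_u$ to $g$.
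- Reset $A_u$ and $b_u$ to zero. Then add $\kappa_u(v_u\cdot v_{u'})^2$ to $A_{u'}$ for every $u'$, including $u$. Add $c_j(u)$ to $\Delta_j$ for every $j$.

**REFRESH**

**Step 1.** Choose a standard Gaussian vector $g$. Read each variable once, and mark every objective.

**Step 2.** While some $u$ has $A_u\ge\sigma$ or $b_u\ge\omega_u$, read the first such $u$. Then mark each $j$ with $\Delta_j\ge\varepsilon/2$.

**Step 3.** If nothing is marked, output $x$. Otherwise take the first marked $j$, reset $\Delta_j$ to zero, and *test* whether $f_j(x)\ge m_j-\varepsilon/2$. If the test passes, unmark $j$. If it fails, add $c_j(u)$ to $b_u$ for every $u$.

**Step 4.** If there have been $k$ failed tests, abort. Otherwise return to Step 2.

Suppose that $x$ is output. Every objective passed its last test and has since changed by at most $\Delta_j<\varepsilon/2$, so $x$ is as required. We must bound the work and the probability of aborting.

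*Counting the operations.* At any moment, let $R$ be the sum of $\omega_u$ over all reads so far. Step 1 contributes at most $k$. A failure adds at most 1 to $\sum_ub_u$, so reads caused by use counts also contribute at most $k$.

For the remaining reads, consider $\sum_u\omega_uA_u$. By (1), a read of $u$ adds at most $\kappa_u\eta=\sigma\omega_u/2$ to this sum. A read of $u$ caused by age first removes at least $\sigma\omega_u$. Such reads therefore contribute at most $R/2$, and so

$$R\le4k.\tag{5}$$

The total added to any one age is at most $\sigma R/2\eta$. Hence each variable is read at most $1+k+2k/\eta$ times.

The total added to all drifts is $R$. Between two passed tests of the same objective, its drift gains at least $\varepsilon/2$. So there are at most $k+8k/\varepsilon$ passed tests, and at most $10k/\varepsilon$ tests altogether. This proves the bound on the work.

The counters do not depend on any sampled value, except through the outcomes of the tests. Thus the string of passes and failures determines the whole sequence of reads and tests. The strings that lead to an abort form a prefix-free set, so there are at most $2^{10k/\varepsilon}$ of them.

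Fix one such string. Consider the *forced* process, which follows the schedule of this string whatever the tests actually show. Let $j_t$ be the objective, and $x^{(t)}$ the assignment, at the $t$-th scheduled failure. Put

$$F=\sum_{t=1}^kf_{j_t}(x^{(t)}).$$

Run the real and forced processes with the same randomness. The real process can produce our string only if

$$F<\sum_tm_{j_t}-k\varepsilon/2.\tag{6}$$

From now on we work in the forced process.

*Two Gaussian estimates.* Let read $i$ concern the variable $u_i$, observe $X_i$, use the noise $\xi_i$, and change $g_{i-1}$ into $g_i$. Write $\kappa_i=\kappa_{u_i}$ and $\beta_i=\sqrt{\kappa_i(2-\kappa_i)}$, so that $\beta_i^2\ge\kappa_i$. Define

$$\xi'_i=\beta_iX_i-(1-\kappa_i)\xi_i .$$

The new component of $g$ along $v_{u_i}$ is $(1-\kappa_i)X_i+\beta_i\xi_i$, and $(1-\kappa_i)^2+\beta_i^2=1$. So the map $(g_{i-1},\xi_i)\mapsto(g_i,\xi'_i)$ is orthogonal. By induction, $(g_i,\xi'_1,\dots,\xi'_i)$ is a standard Gaussian vector. In particular, each of the sequences $(\xi_i)$ and $(\xi'_i)$ is orthonormal in $L^2$. Rearranging the definitions gives

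$$X_i=\frac{\xi'_i+(1-\kappa_i)\xi_i}{\beta_i},\qquad g_i-g_{i-1}=\frac{\kappa_i}{\beta_i}(\xi_i-\xi'_i)\,v_{u_i}.$$

The triangle inequality in $L^2$ now yields, for all real $a_i$ and every vector $v$,

$$\Big\|\sum_ia_iX_i\Big\|_2^2\le4\sum_i\frac{a_i^2}{\kappa_i},\tag{7}$$

$$\|v\cdot(g_\ell-g_{i-1})\|_2^2\le4\sum_{r=i}^{\ell}\kappa_r(v\cdot v_{u_r})^2.\tag{8}$$

*The mean of $F$.* Consider a test that takes place after read $\ell$. Suppose $u$ was last read at read $i$. For $v=v_u$, the sum in (8) is exactly $A_u$, which is less than $\sigma$ at any test. Hence

$$\mathbf E|X_i-v_u\cdot g_\ell|\le2\sqrt\sigma .$$

Given all the Gaussians, the values drawn at different reads are independent. By smoothness, we can couple the current assignment with one drawn independently from the distributions $\varphi_u(v_u\cdot g_\ell)$, so that each coordinate differs with probability at most $2B\sqrt\sigma=\varepsilon/4$. The latter assignment has the law of $\hat x$, because $g_\ell$ is standard Gaussian. The sensitivities of each objective sum to at most 1, so

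$$\mathbf EF\ge\sum_tm_{j_t}-k\varepsilon/4.\tag{9}$$

*The concentration of $F$.* Let $a_i$ be the sum of $c_{j_t}(u_i)$ over those scheduled failures $t$ at which the value from read $i$ is current. Changing that value alone changes $F$ by at most $a_i$. Clearly $\sum_ia_i\le k$.

Just before the last of those failures, the use count of $u_i$ is less than $\omega_{u_i}$, and the failure adds at most $\omega_{u_i}$. Thus $a_i\le2\omega_{u_i}$. It follows that

$$\sum_ia_i^2\le2\eta k,\qquad\sum_i\frac{a_i^2}{\kappa_i}\le\frac{4\eta k}\sigma.\tag{10}$$

Let $\bar F$ be the conditional expectation of $F$ given the standard Gaussian vector $\Gamma=(g_0,\xi_1,\xi_2,\dots)$. The bounded differences inequality gives

$$\Pr(F<\bar F-k\varepsilon/8)\le\exp(-k\varepsilon^2/64\eta)\le e^{-16k/\varepsilon}.$$

Each $X_i$ is a linear function of $\Gamma$, and smoothness gives

$$|\bar F(\Gamma)-\bar F(\Gamma')|\le B\sum_ia_i|X_i(\Gamma-\Gamma')|.$$

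The sum on the right is a maximum, over choices of signs, of the linear forms $\sum_i\pm a_iX_i$. The Euclidean norm of a linear form equals its $L^2$ norm under Gaussian measure. By (7) and (10), the squared Lipschitz constant of $\bar F$ is therefore at most $16B^2\eta k/\sigma=2^{10}B^4\eta k/\varepsilon^2$. Gaussian concentration gives

$$\Pr(\bar F<\mathbf EF-k\varepsilon/8)\le\exp\Big(-\frac{k\varepsilon^4}{2^{17}B^4\eta}\Big)=e^{-16k/\varepsilon}.$$

By (9), event (6) has probability at most $2e^{-16k/\varepsilon}$. Summing over the strings, REFRESH aborts with probability at most $2\cdot2^{10k/\varepsilon}e^{-16k/\varepsilon}<\frac12$. $\square$

## 3 SIMULTANEOUS MAX BISECTION

We first obtain a nearly balanced cut and then move a few vertices. In [11] the cheapest vertices are moved. Here the vertices must be cheap for all $k$ graphs together, and a second use of Theorem 4 finds them.

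**Proof of Theorem 2** Keep the constants of Section 2, and use the linear rule (R3), so that $\alpha=0.8736$. Lemma 5 fixes at most $s_0=8Lk/\tau$ vertices. If $n<2s_0/\varepsilon_0$, then $n=O(k)$ and we try all bisections. Otherwise $s_0\le\varepsilon_0n/2$ and $4/n\le\tau$.

Modify SIM-CUT in two ways. First, add to $\mathrm{SDP_S}$ the constraint

$$\Big|\sum_{u\in U}\mu_u\Big|\le\varepsilon_0n .$$

It holds for $x^*$, which is balanced on $V$.

Second, add the two functions $\pm n^{-1}\sum_{u\in U}x_u$ to those passed to Theorem 4. Each has sensitivities $2/n$, which we include in $\omega_u$ before Step 2. Then $\omega_u\le3\tau$, so (3) still holds, and $\Pi$ is still $O(k)$. The rule is linear, so $\mathbf E\hat x_u=c(1-\gamma)^2\mu_u$. Both new functions therefore have expectation at least $-\varepsilon_0$, which we use as their value of $m_j$.

A successful trial gives a cut with $f'_j(x)\ge\alpha-6\gamma$ for all $j$, and with $|\sum_{u\in V}x_u|\le3\varepsilon_0n$. At most $\frac32\varepsilon_0n$ vertices must leave the larger side. Let $M$ be the set of free vertices on that side. Then $|M|\ge0.4n$.

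Apply Theorem 4 to variables $z_u\in\{0,1\}$, $u\in M$, with accuracy $\varepsilon_0$. Use orthonormal vectors, and let $\varphi_u$ be the constant distribution that gives 1 with probability $10\varepsilon_0$. Take the $k+1$ functions

$$-\sum_{u\in M}c_j(u)z_u\quad(1\le j\le k),\qquad\frac1n\sum_{u\in M}z_u .$$

The first $k$ have expectation at least $-10\varepsilon_0\Lambda=-\gamma$, and the last has expectation at least $4\varepsilon_0$. The norm in (1) is at most $2\tau+1/n\le\eta$.

With probability at least $\frac12$ we obtain a set of at least $3\varepsilon_0n$ vertices on which every $c_j$ sums to at most $2\gamma$. Move as many of them as are needed for exact balance. Every $f'_j$ remains at least $\alpha-8\gamma=\alpha-\varepsilon$. As before, $2^{O(k)}$ trials suffice. $\square$

For one graph, the non-linear rule of [3] achieves $0.8776$. We have used only their linear rule, and do not claim the larger ratio.

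## 4 SIMULTANEOUS MAX q-CUT and MAX CSP

Both parts of Theorem 3 follow the plan of SIM-CUT. We retain Steps 1 and 4 and the rerandomisation (b), with $m_j$ set to the lower bounds on the expectations found below. Thus (2) holds, and slack objectives again have expectation at least 1. We need only supply a relaxation and a rounding for the tight objectives.

**Proof of Theorem 3** (i) As in [11], represent the colours by the unit vectors $a_i=\sqrt{q/(q-1)}\,(e_i-\mathbf 1/q)$ in $\mathbb R^q$. Now $\mu$ has blocks $\mu_u\in\mathbb R^q$, and $Y$ has $q\times q$ blocks $Y_{uu'}$. Put $\varrho_{uu'}=\operatorname{tr}Y_{uu'}$, and require

$$Y\succeq\mu\mu^T,\qquad\mu_u\in\operatorname{conv}\{a_1,\dots,a_q\},\qquad\varrho_{uu}=1,\qquad\varrho_{uu'}\ge-\frac1{q-1}.$$

An edge has relaxed value $(1-q^{-1})(1-\varrho)$. Here $\varrho=\varrho_{uu'}$ if both ends are free, and $\varrho=a_i\cdot\mu_u$ if one end is fixed to colour $i$. In both cases $-1/(q-1)\le\varrho\le1$. Require each tight objective to have relaxed value at least $1-\gamma$.

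Apply Lemma 6 with $D\otimes I_q$ and $\eta_0=\eta/2q$. The matrix $K$ with entries $\varrho_{uu'}-\mu_u\cdot\mu_{u'}$ is a sum of $q$ principal submatrices of $Y-\mu\mu^T$. Hence $K\succeq0$ and $\|D^{1/2}KD^{1/2}\|\le\eta/2$. Choose unit vectors $v_u$ with Gram matrix $K+\operatorname{diag}(|\mu_u|^2)$. They satisfy (1), since $\eta/2+2\tau\le\eta$.

We use truncated linear rounding, as in Håstad [15]. Put

$$T=2\sqrt{\ln4q},\qquad s=\frac{\sqrt{q-1}}{q(T+1)},$$

and let $\chi(X)$ be the point of $[-T,T]$ nearest to $X$. Fix a unit vector $b\in\mathbb R^q$ whose coordinates sum to zero and have absolute value at most $1/\sqrt{q-1}$. Before rerandomisation, let

$$\varphi_u(X)=\mathbf 1/q+s\mu_u+s\chi(X)\,b .$$

The choice of $s$ makes this a probability vector, and the rounding is $1$-smooth.

For standard Gaussian $X$ we have $\mathbf E(X-\chi(X))^2\le e^{-T^2/2}$. So, for $u\ne u'$, the expectation of $\chi(v_u\cdot g)\chi(v_{u'}\cdot g)$ differs from $K_{uu'}$ by at most $2e^{-T^2/4}=1/2q$. Since $\chi$ is odd, an edge is cut with probability at least

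$$1-\frac1q-s^2\Big(\varrho+\frac1{2q}\Big)\qquad\text{or}\qquad1-\frac1q-s\varrho\sqrt{1-\frac1q},$$

according as it has two free ends or one.

Put $\alpha=1-q^{-1}+s^2/2q$. Both expressions are affine in $\varrho$. They are non-negative at $\varrho=1$, where the relaxed value is 0, and at least $\alpha$ at $\varrho=-1/(q-1)$, where it is 1. So both are at least $\alpha$ times the relaxed value.

After rerandomisation, each tight objective has expectation at least $\alpha-3\gamma$, and Theorem 4 gives the ratio $\alpha-4\gamma$. Finally, $s^2/2q$ has order $1/(q^2\ln q)$, and we may take $\varepsilon=s^2/4q$.

(ii) Solve a linear program for a distribution $\mu_u$ on the values of each free variable, and a distribution $\nu_e$ on the assignments to $V(e)$ for each live constraint. Require $\nu_e$ to have marginals $\mu_u$, and each tight objective to have relaxed value at least 1.

Use orthonormal vectors, so that (1) follows from (2). Following [21], let $\varphi_u$ be, before rerandomisation, the constant distribution

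$$\frac1d\,\mu_u+\frac{d-1}d\cdot\frac{\mathbf 1}q .$$

Consider an assignment to $V(e)$ having probability $p$ under $\nu_e$. Each of its values has probability at least $p$ under the corresponding $\mu_u$. By the inequality of arithmetic and geometric means, that value has probability at least $(pq^{1-d})^{1/d}$ under $\varphi_u$. There are at most $d$ such values, so the assignment occurs with probability at least $pq^{1-d}$.

After rerandomisation, each tight objective has expectation at least $(1-\gamma)^dq^{1-d}$. Theorem 4 gives the ratio $q^{1-d}-(d+1)\gamma\ge q^{1-d}-\varepsilon$. $\square$

The gain in part (i) is smaller, by a factor of order $\ln^2q$, than the one Frieze and Jerrum obtain for a single graph. We leave open whether their ratio can be matched for logarithmically many graphs.
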